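\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\K}{\mathcal{K}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\prd}{\mathrm{prod}}
\newcommand{\LE}{\mathrm{LE}}

\title{Counting Markov Equivalent Directed Acyclic Graphs\\ Consistent with Do-Calculus Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the directed acyclic graphs of a Markov equivalence class that agree with given background knowledge. When the knowledge consists of edge directions, Sharma (UAI 2023) does this in time $O(k!k^2n^4)$. Here $n$ is the number of nodes, and the known edges inside any one clique have at most $k$ endpoints. We extend this theorem from edge directions to premises of Pearl's do-calculus, each of which may be asserted or denied. These include ancestral relations, mediation and confounding. Counting remains fixed-parameter tractable, in a parameter $h$ that is measured clique by clique and is at most $k$ for edge knowledge. In particular, the DAGs satisfying any Boolean combination of $j$ premises, on sets of variables of any size, can be counted in time $2^{O(j\log j)}n^4$. For edge knowledge we also lower the polynomial factor, and obtain the bound $O(n^{2.38})+2^{o(k)}n^2$. In contrast, counting under a list of known effects of a single variable is \#P-hard.
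\end{abstract}

\section{Introduction}

A directed acyclic graph (DAG) describes which variables of a system act directly on which others. Observational data generally identify only its Markov equivalence class (MEC), the set of DAGs with the same conditional independences \cite{VP,AMP}. The number of DAGs in the class measures how much remains unknown. Wien\"obst, Bannach and Li\'skiewicz \cite{WBL} compute this number in polynomial time.

\paragraph{Counting with causal knowledge}
An investigator usually knows more than the MEC. Meek \cite{Meek} represents such knowledge by prescribing the directions of some edges. Counting the DAGs that obey the prescription is \#P-hard \cite{WBL}, but Sharma \cite{Sharma} showed that it is fixed-parameter tractable (FPT).

Experiments often give information of another kind. They show that $x$ affects $y$, that the effect disappears when some mediators are held fixed, or that an association is confounded. Edge directions cannot always express this. Consider the undirected graph on $\{x,a,b,y\}$ in which only $x$ and $y$ are non-adjacent. Of its ten DAGs, four make $x$ an ancestor of $y$. The only directed edges common to these four are $a\to y$ and $b\to y$, and six DAGs contain both.

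\subsection{Our Contributions}

We allow statements of the form ``manipulating $x$ leaves $P(Y\mid Z,\mathrm{do}(W))$ unchanged'', in their usual graphical sense, and the denials of such statements. We call $x$ the \emph{subject} and $(Y,Z,W)$ the \emph{query}. An edge direction is a special case.

\paragraph{Main result}
Our parameter is the \emph{max-clique-load} $h$. It is the number of subjects and queries needed to account for the statements that bear on any one clique. A denied statement must be accounted for by its query. Given any number of edge directions and $m$ further statements, Theorem~\ref{thm:main} counts the consistent DAGs in time
\[
2^{O(h\log h)}(n+m)n^3 .
\]
For edge knowledge, $h$ is at most Sharma's parameter $k$. For knowledge about edges, ancestors and mediation we also give a single-exponential bound.

\paragraph{Discussion}
Sharma's algorithm spends its factor $k!k^2$ on counting linear extensions of posets with at most $k$ elements. Substituting the recent algorithm of Tandon \cite{Tandon} gives $2^{o(k)}n^4$, the best bound for edge knowledge that we can extract from the literature. We improve this to $O(n^\omega)+2^{o(k)}n^2$, where $\omega<2.38$ is an exponent for matrix multiplication. The factor $2^{o(k)}$ is Tandon's; our gain here is in $n$.

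Section~\ref{sec:lower} gives two lower bounds. If denied statements could be accounted for by their subjects, the problem would be \#P-hard at parameter value one. Also, the term $n^\omega$ cannot be lowered, for counting modulo a small prime, without a faster algorithm for detecting triangles. Our results are theoretical, and we report no experiments.

\subsection{Related Work}

Like Sharma's algorithm, ours descends from the Clique-Picking method of \cite{WBL}, which places a clique first and recurses on what remains. Liu, He and Guo \cite{LHG} accelerate that method, without background knowledge, by reusing work when the root clique moves. We reuse products of counts in a similar way. The identity that removes overcounting in our recursion is a form of the expression for the standard imset of a chordal graph \cite{Studeny}.

Fang and He \cite{FH} showed that a non-ancestral statement is equivalent, within an MEC, to a set of edge directions. Fang, Zhao, Liu and He \cite{FZLH} represent ancestral statements by clauses over edges, and study consistency and identification. Proposition~\ref{prop:local} extends this representation to the premises of the do-calculus. Its proof uses the sink removal of Dor and Tarsi \cite{DT}. We know of no earlier FPT algorithm for counting under ancestral or confounding statements with cliques of unbounded size.

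Linear extensions can be counted in time $O(k2^k)$ by the standard recursion over subsets. Oka \cite{Oka} lowered the base, and Tandon \cite{Tandon} made the time subexponential. Our constraints within a clique need not define a poset, so we use two other subroutines. The first generalizes the hook-length argument for trees, used for posets of height two in \cite{ASS}. The second rests on integration-by-parts recurrences for products of differences, which go back to Aomoto \cite{Aomoto}. Such recurrences are used to evaluate normalizing constants in \cite{TGKT}. The ideal that appears in our proof is familiar from the theory of box splines \cite{DM}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} The vertex set is $V$, and $n=|V|$. For $D\subseteq V$, $N(D)$ is the set of vertices outside $D$ with a neighbor in $D$. The set of parents of $v$ in $\alpha$ is $\pa_\alpha(v)$. Every vertex counts as its own ancestor. An ancestor of a set is an ancestor of one of its members. We write $[r]=\{1,\dots,r\}$.

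\medskip\noindent
\textbf{d-separation.} A walk in a DAG may repeat vertices and edges. It is \emph{open given $Z$} if its ends lie outside $Z$, and each internal occurrence of a vertex is a collider exactly when that vertex lies in $Z$. Two sets are \emph{d-separated by $Z$} if no open walk joins them. This agrees with the definition by paths \cite{Shachter}.

\medskip\noindent
\textbf{MECs and AMOs.} Two DAGs have the same d-separations if and only if they have the same skeleton and v-structures \cite{VP}. An MEC is given by its essential graph $G$, whose undirected components are chordal. An undirected connected chordal graph is a \emph{UCCG}. An \emph{acyclic moral orientation} (AMO) of a UCCG is an acyclic orientation in which every parent set is a clique. The DAGs of $G$ are obtained by choosing an AMO of each undirected component independently \cite{AMP}. By a \emph{clique} we always mean a clique of an undirected component. Every ordering of a clique occurs in some AMO, since a lexicographic breadth-first search can begin with it \cite{WBL}.

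\medskip\noindent
\textbf{Clique trees.} A UCCG has a tree $T$ whose nodes are its maximal cliques, such that the nodes containing any given vertex form a subtree. It has at most $n$ nodes and can be built in time $O(n^2)$ \cite{BP}. For an edge $e=CC'$ of $T$, put $S_e=C\cap C'$. The sets $C$ and $S_e$ are the \emph{labels} of $T$.

If $D$ is a connected vertex set, the union of the subtrees of its vertices is a subtree $T_D$. A node or edge belongs to $T_D$ exactly when its label meets $D$.

\medskip\noindent
\textbf{Background knowledge.} A \emph{query} is a triple $(Y,Z,W)$ of pairwise disjoint vertex sets. A \emph{statement} $I(x;Y,Z,W)$ consists of a query and a \emph{subject} $x\notin Y\cup W$. To evaluate it in a DAG $\alpha$, delete $W$ and add a new vertex $F$ with the single edge $F\to x$. The statement \emph{holds} if $Z$ d-separates $F$ from $Y$ in the resulting DAG.

For $x\in Z$ this is the premise of Rule~2 of the do-calculus, and for $x\notin Z$ it is the premise of Rule~3 \cite[Appendix]{Pearl}. A premise with several manipulated variables is a conjunction of statements with a common query. The premise of Rule~1 has the same truth value throughout an MEC. Some examples follow.
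\begin{itemize}
\item $I(x;\{y\},\varnothing,\varnothing)$ says that $x$ is not an ancestor of $y$.
\item $I(x;\{y\},\varnothing,W)$ says that every directed path from $x$ to $y$ meets $W$.
\item $I(x;\{y\},\{x\},\varnothing)$ says that there is no open back-door path from $x$ to $y$.
\item For adjacent $u$ and $v$, $I(v;\{u\},\varnothing,V\setminus\{u,v\})$ says that $u\to v$.
\end{itemize}
\emph{Background knowledge} $\K$ consists of any number of edge directions, read as asserted statements of the last kind, and $m$ further statements, each \emph{asserted} or \emph{denied}. A DAG is \emph{consistent} with $\K$ if all asserted statements hold in it and all denied ones fail. When $m=0$, the \emph{max-clique-knowledge} $k$ of \cite{Sharma} is the maximum, over cliques $C$, of the number of endpoints of the edges of $\K$ that lie inside $C$.

\medskip\noindent
\textbf{Running times.} As in \cite{WBL,Sharma}, arithmetic operations have unit cost. We bound the lengths of the numbers in Section~\ref{sec:time}. We fix $2\le\omega<2.38$ such that $n\times n$ matrices can be multiplied in time $O(n^\omega)$. In expressions such as $2^{O(h\log h)}$, small values of the parameter are rounded up to a constant.

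Let $\LE(k)\ge k^2+1$ bound the time needed to count the permutations of at most $k$ elements that obey given precedence constraints. One may take $\LE(k)=O(k2^k)$. Theorem~1 of \cite{Tandon} gives a deterministic algorithm with
\[
\LE(k)=2^{O(k(\log\log k)^2/\sqrt{\log k})}.
\]

\section{Main Result}\label{sec:main}

\begin{problem}[Counting with do-calculus knowledge]\label{prob:main}
\textbf{INPUT:} An MEC $G$ and background knowledge $\K$.

\noindent\textbf{OUTPUT:} The number of DAGs of $G$ that are consistent with $\K$.
\end{problem}

A statement refers to walks through the whole graph. Within one MEC, however, it depends only on the edges at its subject. Let $A$ be a set of neighbors of $x$. The \emph{in-test} $(x,A)$ holds in $\alpha$ if $A\subseteq\pa_\alpha(x)$. The \emph{out-test} $(x,A)$ holds if $A\cap\pa_\alpha(x)=\varnothing$.

\begin{proposition}\label{prop:local}
On the DAGs of $G$, the statement $I(x;Y,Z,W)$ is equivalent to an out-test $(x,A)$ if $x\in Z$, and to an in-test $(x,A)$ if $x\notin Z$. The set $A$ can be found in time $O(n^3)$.
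\end{proposition}

We always use the set $A$ constructed in the proof. For an edge direction $u\to v$, this gives the in-test $(v,\{u\})$.

\begin{definition}[Max-clique-load]\label{def:load}
A statement with test $(x,A)$ is \emph{active} in a clique $C$ if $x\in C$ and $A\cap C\neq\varnothing$. A \emph{cover} for $C$ is a set of vertices and queries that contains
\begin{itemize}
\item the subject or the query of every asserted statement active in $C$, and
\item the query of every denied statement active in $C$.
\end{itemize}
The \emph{max-clique-load} $h$ is the least number such that every clique has a cover of size at most $h$. The number $t\geq h$ is defined in the same way, except that asserted statements must be covered by their subjects.
\end{definition}

For edge knowledge, the heads of the known edges inside $C$ form a cover. Hence $h\le t\le k$.

\begin{theorem}[Main result]\label{thm:main}
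Problem~\ref{prob:main} can be solved deterministically
\begin{enumerate}
\item[(a)] in time $2^{O(h\log h)}(n+m)n^3$;
\item[(b)] in time $O((n+m+t2^t)\,n^3)$, if $x\notin Z$ in every statement;
\item[(c)] in time $O(n^\omega+\LE(k)\,n^2)$, if $\K$ consists of edge directions.
\end{enumerate}
\end{theorem}

For example, suppose that $\K$ lists any number of causes and non-causes of $\ell$ outcomes. There are only $\ell$ queries, so $h\le\ell$. If $\K$ consists of ancestral and non-ancestral statements among $\ell$ variables, then (b) applies with $t\le2\ell$. The theorem also handles disjunctive knowledge.

\begin{corollary}
Given an MEC, $j$ premises of the do-calculus, and the truth table of a Boolean function of these premises, the DAGs that satisfy the function can be counted in time $2^{O(j\log j)}n^4$.
\end{corollary}
\begin{proof}
Write the function as a multilinear polynomial in the truth values of the premises. Each of its at most $2^j$ monomials asserts at most $jn$ statements with at most $j$ queries. Apply Theorem~\ref{thm:main}(a) to each monomial.
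\end{proof}

To prove the theorem, we pass to a weighted problem on chordal graphs.

\begin{problem}[Counting weighted AMOs]\label{prob:weighted}
\textbf{INPUT:} A UCCG $G$ and a function $w_v:2^V\to\{0,1\}$ for each vertex $v$.

\noindent\textbf{OUTPUT:} The sum of $\prod_{v}w_v(\pa_\alpha(v))$ over the AMOs $\alpha$ of $G$.
\end{problem}

The reduction is as follows. Replace each statement by its test $(x,A)$. If a directed edge of $G$ contradicts the test, the test fails in every DAG. We then return zero if it is asserted, and discard it if it is denied. In every other test, delete from $A$ the vertices joined to $x$ by directed edges. The test now lies in the undirected component of $x$, and we call it \emph{reduced}.

Let $w_x(P)=1$ exactly when the parent set $P$ gives every reduced test at $x$ its required value. Components are oriented independently. So the answer to Problem~\ref{prob:main} is the product of the answers to Problem~\ref{prob:weighted} over the components.

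Section~\ref{sec:alg} solves these instances, and Section~\ref{sec:time} bounds the running time. Proofs not given in the main text appear in full in the Supplementary Material.

\section{The Algorithm}\label{sec:alg}

Let $G$ be a UCCG with clique tree $T$. We first reduce Problem~\ref{prob:weighted} to sums over the permutations of single cliques. For cliques $S\subsetneq X$, define
\[
\Psi(S,X)=\sum_{\pi}\ \prod_{v\in X\setminus S}w_v(S\cup\pi_{<v}),
\]
where $\pi$ ranges over the permutations of $X\setminus S$, and $\pi_{<v}$ is the set of elements before $v$.

Let $D$ be a connected set such that $N(D)$ is a clique. An orientation of the edges that meet $D$ is \emph{admissible for $D$} if it is acyclic, all edges between $N(D)$ and $D$ point into $D$, and the parents of each vertex of $D$ form a clique. Put
\[
\cnt(D)=\sum_{\alpha\text{ admissible}}\ \prod_{v\in D}w_v(\pa_\alpha(v)).
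\]
We want $\cnt(V)$. The recursion needs only the following sets.

\begin{definition}[Blocks]
For an edge $e$ of $T$ and an end $C$ of $e$, let $D(e,C)$ be the component of $G-S_e$ that contains $C\setminus S_e$. The \emph{blocks} are these sets and $V$. For a block $D$, let $T[D]$ be the subtree of $T_D$ formed by the nodes that contain $N(D)$.
\end{definition}

There are fewer than $2n$ blocks. The neighborhood of $D(e,C)$ is $S_e$, so $C$ is a node of $T[D(e,C)]$. Also $T[V]=T$. Every label $X$ of $T[D]$ satisfies $N(D)\subsetneq X\subseteq N(D)\cup D$. For such a label, the components of $G[D\setminus X]$ have their neighborhoods in $X$, and we set
\[
\prd(D,X)=\prod_{D'\text{ a component of }G[D\setminus X]}\cnt(D').
\]

The product $\Psi(N(D),X)\prd(D,X)$ is the weight of the admissible orientations in which $X$ comes first. One orientation may allow several labels to come first. However, it always allows exactly one more node than edge of $T[D]$. This gives the recursion.

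\begin{lemma}\label{lem:rec}
For every block $D$, with $S=N(D)$,
\begin{equation}\label{eq:rec}
\cnt(D)=\sum_{C\text{ node of }T[D]}\Psi(S,C)\prd(D,C)-\sum_{e\text{ edge of }T[D]}\Psi(S,S_e)\prd(D,S_e).
\end{equation}
\end{lemma}

Neighboring products in \eqref{eq:rec} differ only by quantities that belong to a smaller block.

\begin{observation}\label{obs:move}
Let $e$ be an edge of $T[D]$ with an end $C$, and let $D^*=D(e,C)$. Then $D^*\subsetneq D$, and $\prd(D,C)$ is obtained from $\prd(D,S_e)$ by replacing the factor $\cnt(D^*)$ with the factors of $\prd(D^*,C)$.
\end{observation}
\begin{proof}
We have $N(D)\subsetneq S_e$ and $C\setminus S_e\subseteq D$. So $D^*$ is a component of $G[D\setminus S_e]$, and it misses the nonempty set $S_e\cap D$. Deleting $C\setminus S_e$ affects no other component.
\end{proof}

Background knowledge can make some factors zero. We therefore store a product as a pair: the number of its zero factors, and the product of its other factors. The replacement in Observation~\ref{obs:move} can then be made, or undone, with $O(1)$ operations. Algorithm~\ref{alg:count} uses this to evaluate \eqref{eq:rec}.

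\begin{algorithm}[ht]
\caption{$\texttt{count}(D)$, with memoization}\label{alg:count}
\KwIn{A block $D$, given as $V$ or as a pair $(e,C)$.}
\KwOut{$\cnt(D)$, and $\prd(D,X)$ for every label $X$ of $T[D]$.}
Choose a node $C_0$ of $T[D]$\;
Call \texttt{count} on the components of $G[D\setminus C_0]$, and form $\prd(D,C_0)$\;
Call \texttt{count} on $D(e,C)$ for each edge $e$ of $T[D]$ and each end $C$ of $e$\;
Traverse $T[D]$ from $C_0$, obtaining the other products by Observation~\ref{obs:move}\;
Evaluate \eqref{eq:rec}\;
\end{algorithm}

It remains to compute $\Psi(S,X)$ when the weights come from $\K$. Many statements may be active in $X$, with many different subjects. The next lemma lets us treat those with a common query together.

\begin{lemma}\label{lem:share}
Let $X$ be a clique. Let $(x,A)$ and $(x',A')$ be reduced tests of two statements with the same query, where $x,x'\in X$.
\begin{enumerate}
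\item If both are in-tests, and $A$ and $A'$ are nonempty subsets of $X$, then $A=A'$.
\item If both are out-tests, and $A$ and $A'$ both meet $X$, then $A\cap X=A'\cap X$.
\end{enumerate}
\end{lemma}

Thus the in-tests of one query compare their subjects with a single element, the last vertex of the common set. Its out-tests do the same with the first vertex of their common set. Which element this is depends on the permutation.

\begin{definition}[Pivot conditions]
A \emph{pivot condition} on a set $U$ is a triple $(R,M^-,M^+)$ of subsets of $U$, where $R$ is nonempty and is contained in $M^-$ or in $M^+$. A permutation of $U$ satisfies it if some $z\in R$ has no element of $M^-$ after it and no element of $M^+$ before it. We call $z$ the \emph{pivot}. It is unique, being the last or the first element of $R$.
\end{definition}

\begin{lemma}\label{lem:pivot}
Given cliques $S\subsetneq X$, in time $O(2^h(n+m)n)$ we can either find that $\Psi(S,X)=0$, or express $\Psi(S,X)$ as the number of permutations of $X\setminus S$ that satisfy at most $2h$ pivot conditions. If all tests are in-tests, we can instead use time $O((n+m)n)$ and at most $t$ conditions, all with $M^+=\varnothing$.
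\end{lemma}

\begin{proof}
Put $U=X\setminus S$. Only tests with subjects in $U$ enter $\Psi(S,X)$, and they are evaluated on parent sets $P$ with $S\subseteq P\subseteq X$. An in-test with $A\not\subseteq X$ is therefore false, and so is an out-test with $A\cap S\ne\varnothing$. In every other test, replace $A$ by $A\cap U$. If this set is empty, the test is true. If any of these constant values is the wrong one, then $\Psi(S,X)=0$. Otherwise discard the constant tests.

The surviving tests are active in $X$, so they have a cover of size at most $h$. We find a smallest cover by branching on the at most two ways of covering an uncovered test, with increasing bounds on the depth. Assign each test to a member that covers it.

The tests assigned to a subject $x$ are all asserted. They form one pivot condition with $R=\{x\}$. Here $M^-$ is the union of $\{x\}$ and the sets of the in-tests, and $M^+$ is the union of the sets of the out-tests.

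By Lemma~\ref{lem:share}, the in-tests assigned to a query have a common set $A$, which thus contains none of their subjects. They form one condition with $R=A$. Here $M^-$ consists of $A$ and the subjects of the denied tests, and $M^+$ consists of the subjects of the asserted tests. The out-tests assigned to the query form a second condition, with the roles of $M^-$ and $M^+$ exchanged.

For the last claim, assign each asserted test to its subject and each denied test to its query. The time bounds follow because the tests have total size $O(n^2+mn)$.
\end{proof}

\section{Time Complexity Analysis}\label{sec:time}

We bound the cost of the recursion and the cost of counting permutations separately.

\begin{proposition}\label{prop:time}
After $O(n^\omega)$ preprocessing, Algorithm~\ref{alg:count} computes $\cnt(V)$ with $O(n^2)$ operations and $O(n^2)$ evaluations of $\Psi(S,X)$. In each evaluation, $X$ is a label and $S$ is a label or is empty.
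\end{proposition}

\begin{lemma}\label{lem:one}
Suppose $|U|\le n$. The permutations of $U$ that satisfy $\ell$ pivot conditions, all with $M^+=\varnothing$, can be counted in time $O((\ell+1)2^\ell n)$.
\end{lemma}
\begin{proof}
Condition $i$ says that the last element of $M_i^-$ lies in $R_i$. For $J\subseteq[\ell]$, let $p(J)$ be the probability that a uniform permutation satisfies the conditions in $J$. Then $p(\varnothing)=1$. For $J\ne\varnothing$, reveal the last element $u$ of $U_J=\bigcup_{i\in J}M_i^-$. This decides the conditions with $u\in M_i^-$. The others depend only on the order of $U_J\setminus\{u\}$, which is still uniform. Hence
\[
p(J)=\frac1{|U_J|}\sum_u p(\{i\in J:u\notin M_i^-\}),
\]
where the sum is over those $u\in U_J$ that lie in no set $M_i^-\setminus R_i$ with $i\in J$. The answer is $|U|!\,p([\ell])$.
\end{proof}

\begin{lemma}\label{lem:two}
Suppose $|U|\le n$. The permutations of $U$ that satisfy any $\ell$ pivot conditions can be counted with $2^{O(\ell\log\ell)}n^2$ operations on rationals of $2^{O(\ell\log\ell)}n\log n$ bits.
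\end{lemma}

The pivots divide a permutation into gaps. Recording the size of each gap would take time $n^{O(\ell)}$. The proof of Lemma~\ref{lem:two} avoids this by maintaining a polynomial whose degree depends only on $\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Translating the $m$ statements and identifying equal queries takes time $O(mn^3)$. Edge directions need no translation. Apply Proposition~\ref{prop:time} to each undirected component. In total there are $O(n^2)$ evaluations of $\Psi$. Lemmas~\ref{lem:pivot} and~\ref{lem:two} give (a), and Lemmas~\ref{lem:pivot} and~\ref{lem:one} give (b).

For (c), work in one component, with the edges of $\K$ inside it. For a label $X$, let $B_X$ be the set of vertices of $X$ that receive a known edge from outside $X$. Let $V_X$ be the set of endpoints of known edges inside $X$, so that $|V_X|\le k$. We obtain all these sets by multiplying the label--vertex incidence matrix by the adjacency matrix of $\K$ and by its transpose. One more matrix product decides $B_X\subseteq S$ for all pairs $(S,X)$.

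If $B_X\not\subseteq S$, then $\Psi(S,X)=0$. Otherwise $\Psi(S,X)$ counts the permutations of $X\setminus S$ that obey the known edges inside $X\setminus S$. It equals
\[
\frac{(|X|-|S|)!}{|V_X\setminus S|!}
\]
times the corresponding count for $V_X\setminus S$. With the ratios of factorials tabulated, each evaluation costs $O(\LE(k))$.
\end{proof}

The values $\cnt$, $\prd$ and $\Psi$ are at most $n!$, and the probabilities in Lemma~\ref{lem:one} are multiples of $1/n!$. So the counts and probabilities in (b) and (c) have $O(n\log n)$ bits, apart from the internal work of the linear extension routine. Together with Lemma~\ref{lem:two}, this shows that all three algorithms are FPT in bit complexity as well.

\section{Lower Bounds}\label{sec:lower}

Definition~\ref{def:load} does not let a denied statement be covered by its subject. The next theorem shows that this restriction is needed. Known causes of one variable give $h\le1$, but known effects of one variable make counting hard.

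\begin{theorem}\label{thm:hard}
Problem~\ref{prob:main} is \#P-hard under polynomial-time Turing reductions, even if $\K$ only says that one vertex $x$ is an ancestor of each vertex in a given list.
\end{theorem}

We turn to the term $n^\omega$. The algorithm for Theorem~\ref{thm:main}(c) divides only by nonzero factors, so it can be run modulo a prime $p$. For constant $k$ and $p\le n^2$, it then uses $O(n^\omega)$ operations on words of $O(\log n)$ bits, with inverses read from a table. In this model, any improvement carries over to triangle detection.

\begin{proposition}\label{prop:triangle}
Whether a graph on $N$ vertices contains a triangle can be decided with $O(N^2)$ word operations and one computation of the size of an MEC on $5N$ vertices, modulo any given prime $p$ with $N^2<p\le2N^2$.
\end{proposition}

\section{Conclusion}

Counting Markov equivalent DAGs remains fixed-parameter tractable when edge directions are replaced by asserted and denied premises of the do-calculus. For edge knowledge, a constant number of matrix products and $O(n^2)$ counts of linear extensions suffice. The optimal dependence on $k$, which Sharma asked for, is that of counting linear extensions, since a complete graph is a special case. We have not determined it. We also leave open whether $2^{O(h\log h)}$ can be replaced by $2^{O(h)}$.

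\appendix
\section*{Supplementary Material}

\section{Proofs omitted from Section~\ref{sec:main}}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
The subgraphs that the DAGs of $G$ induce on a fixed vertex set have the same skeleton and v-structures. They therefore have the same d-separations. Throughout, ``open'' means open given $Z$.

\emph{Case $x\in Z$.} Let $A$ be the set of neighbors $p\notin Z\cup W$ of $x$ that have an open walk to $Y$ in $\alpha-W-x$, possibly of length zero. This set does not depend on $\alpha$. It is found by at most $n$ d-separation tests in one DAG of $G$, each taking time $O(n^2)$.

If some $p\in A$ is a parent of $x$, prefix its walk with $F\to x\leftarrow p$. The result is open, so the statement fails. Conversely, take an open walk from $F$ to $Y$. Its last occurrence of $x$ is a collider, so the next vertex $p$ is a parent of $x$. The rest of the walk avoids $F$, whose only neighbor is $x$. The vertex $p$ is an end or a non-collider, so $p\notin Z$. Hence $p\in A\cap\pa_\alpha(x)$.

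\emph{Case $x\notin Z$.} Suppose first that $Z$ d-separates $x$ from $Y$ in $\alpha-W$. Then the statement holds in every DAG of $G$: an open walk from $F$ to $Y$ would, after its last visit to $F$, be an open walk from $x$. We take $A=\varnothing$.

Suppose now that $\alpha-W$ has an open walk from $x$ to $Y$, for one and hence for every $\alpha$. We claim:
\begin{quote}
(i) The statement fails exactly when $x$ is an ancestor of $Y\cup Z$ in $\alpha-W$.
\end{quote}
An open walk from $F$ to $Y$ follows the directions of its edges until it ends in $Y$ or reaches a collider, which lies in $Z$. This proves one implication. For the other, take a shortest directed path from $x$ to $Y\cup Z$, and prefix it with $F\to x$. If it ends in $Y$, it is open. If it ends in $Z$, retrace it to $x$ and continue along an open walk from $x$ to $Y$. The turning point is a collider in $Z$, and the return to $x$ is a non-collider. So this walk is open, and (i) follows.

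We construct $A$ by deleting vertices from $U=V\setminus W$. Call $v\in U\setminus(Y\cup Z\cup\{x\})$ \emph{removable} if every two non-adjacent neighbors $a,b\in U$ of $v$ form a v-structure $a\to v\leftarrow b$. This does not depend on $\alpha$. Delete removable vertices one at a time until none is left. A removable vertex stays removable, so the final set $U$ is unique. Let $A=N(\{x\})\cap U$. If each vertex keeps a count of its offending pairs, a deletion costs $O(n^2)$, and the construction costs $O(n^3)$.

If $v$ is removable and $a\to v\to b$ in $\alpha[U]$, then $a$ and $b$ are adjacent, and $a\to b$ by acyclicity. So each deletion preserves the ancestral relations among the remaining vertices. In particular, if $x$ is an ancestor of $Y\cup Z$ in $\alpha-W$, then $x$ has a child in $A$.

At the end, every sink of $\alpha[U]$ lies in $Y\cup Z\cup\{x\}$, since any other sink would be removable. A child of $x$ in $U$ has a directed path to a sink, and that sink is not $x$. Therefore:
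\begin{quote}
(ii) Every child of $x$ in $A$ is an ancestor of $Y\cup Z$ in $\alpha-W$.
\end{quote}
Together with (i), this shows that the statement fails exactly when $x$ has a child in $A$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Fix an orientation $\alpha$ that is admissible for $D$. For $v\in D$, put $P_v=\pa_\alpha(v)\cap D$. Call $U\subseteq D$ \emph{closed} if $P_v\subseteq U$ for all $v\in U$. Call a label $X$ of $T[D]$ \emph{initial} if $X\setminus S$ is closed. We first show that the initial nodes of $T[D]$ outnumber its initial edges by one.

Let $H$ be the set of vertices of $D$ adjacent to all of $S$. For $U\subseteq D$, define
\begin{align*}
\mu(U)&=\#\{\text{nodes }C\text{ of }T[D]:C\setminus S=U\}-\#\{\text{edges }e\text{ of }T[D]:S_e\setminus S=U\},\\
\nu(U)&=\mathbf 1[U=\varnothing]+\#\{v\in H:P_v\cup\{v\}=U\}-\#\{v\in H:P_v=U\}.
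\end{align*}
We claim that, for every $U\subseteq D$,
\begin{equation}\label{eq:upper}
\sum_{U\subseteq U'\subseteq D}\mu(U')=\mathbf 1[S\cup U\text{ is a clique}]=\sum_{U\subseteq U'\subseteq D}\nu(U').
\end{equation}
The nodes and edges of $T[D]$ whose labels contain $U$ form a subtree. It is nonempty exactly when $S\cup U$ is a clique. A nonempty tree has one more node than it has edges, which gives the first equality.

The last sum is $1$ for $U=\varnothing$. For $U\ne\varnothing$, it counts the vertices $v\in H$ with $v\in U\subseteq P_v\cup\{v\}$. If such a $v$ exists, then $S\cup U\subseteq\pa_\alpha(v)\cup\{v\}$ is a clique, and $v$ is the last vertex of $U$. Conversely, if $S\cup U$ is a clique, the last vertex of $U$ qualifies. This proves \eqref{eq:upper}.

Downward induction on $U$ now gives $\mu=\nu$. The empty set is closed. By acyclicity, $P_v$ is closed exactly when $P_v\cup\{v\}$ is closed. So the sum of $\nu$ over the closed sets is $1$. The same then holds for $\mu$, as required.

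Next fix a label $X$ of $T[D]$. An admissible orientation in which $X$ is initial determines a permutation $\pi$ of $X\setminus S$, and an admissible orientation for each component of $G[D\setminus X]$. Conversely, any such choices combine to an admissible orientation in which $X$ is initial. Indeed, no edge leaves a component, so there is no cycle, and each $v\in X\setminus S$ has the clique $S\cup\pi_{<v}$ as its parent set. These orientations thus have total weight $\Psi(S,X)\prd(D,X)$. It follows that the right side of \eqref{eq:rec} counts the weight of every admissible orientation exactly once.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:share}]
Let the query be $(Y,Z,W)$. We may assume $x\ne x'$. Recall that every ordering of $X$ occurs in some DAG of the MEC.

\emph{Item 1.} Since $A$ and $A'$ are nonempty, properties (i) and (ii) from the proof of Proposition~\ref{prop:local} apply to both statements. Here ``ancestor'' means ancestor of $Y\cup Z$ in $\alpha-W$.

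Suppose $x'\in A$, and choose $\alpha$ in which $x'$ is last in $X$. The test $(x',A')$ holds, so $x'$ is not an ancestor, by (i). But $x'$ is a child of $x$ in $A$, which contradicts (ii). Hence $x'\notin A$, and likewise $x\notin A'$.

Now suppose $a\in A'\setminus A$. The vertices $x,x',a$ are distinct and lie outside $W$. Choose $\alpha$ in which they are the last three vertices of $X$, in this order. The test $(x,A)$ holds, so $x$ is not an ancestor. But $a$ is an ancestor by (ii) for $x'$, and $x\to a$. This contradiction shows $A'\subseteq A$. Symmetry gives equality.

\emph{Item 2.} Let $p\in A\cap X$, and let $p'\ne p$ be any vertex of $X\setminus(Z\cup W)$. Choose $\alpha$ with $p\to p'$. Prefixing $p'\leftarrow p$ to an open walk from $p$ to $Y$ in $\alpha-W-x$ gives an open walk. Hence $p'\in A$. Thus $A\cap X=X\setminus(Z\cup W)$, and the same holds for $A'$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:time}}

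\begin{proof}[Proof of Proposition~\ref{prop:time}]
Multiply the label--vertex incidence matrix by its transpose. This decides all inclusions between labels in time $O(n^\omega)$.

Let $D=D(e,C)$. If an end of a tree edge $f$ meets $D$, then $S_f\subseteq D\cup S_e$. Such an edge belongs to $T_D$ exactly when $S_f\not\subseteq S_e$. Hence $T_D$ is found by a search from $C$ that avoids the edges with $S_f\subseteq S_e$. We store $T_D$ and $T[D]$ for all blocks, in total time $O(n^2)$.

We next implement line~2 of Algorithm~\ref{alg:count} for any block $D$. Root $T$ at $C_0$, and let $D'$ be a component of $G[D\setminus C_0]$. Let $C'$ be the node of $T_{D'}$ nearest the root. It is not $C_0$, so it has a parent edge $f$, and $S_f$ misses $D'$. Each vertex of $N(D')$ lies in $C_0$ and in a node of $T_{D'}$, and hence in $S_f$. So $D'$ is a component of $G-S_f$ that meets $C'$. In other words, $D'$ is the block $D(f,C')$.

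For each node $C''\ne C_0$ of $T_D$, the set $C''\setminus C_0$ is a nonempty clique in $D\setminus C_0$. So the subtrees $T_{D'}$ partition the nodes of $T_D$ other than $C_0$. Scan these nodes in breadth-first order. At each unmarked node $C'$, with parent edge $f$, output $(f,C')$ and mark the stored subtree $T_{D(f,C')}$. This lists the components in time $O(n)$.

All recursive calls are on proper subsets of $D$. Correctness follows by induction from Lemma~\ref{lem:rec} and Observation~\ref{obs:move}. There are fewer than $2n$ possible inputs. Each is processed once, with $O(n)$ operations and $O(n)$ evaluations of $\Psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let the conditions be $(R_l,M_l^-,M_l^+)$ for $l\in[\ell]$. We may assume $\ell\ge1$.

\emph{Step 1: choosing the pivots.} A satisfying permutation determines its distinct pivots $z_1,\dots,z_{r-1}$, listed in order, where $r\le\ell+1$. It also determines the surjection $\rho:[\ell]\to[r-1]$ such that condition $l$ has pivot $z_{\rho(l)}$. We enumerate $r$ and $\rho$. The pivots leave $r$ gaps, which we number from left to right. For $u\in U$, put
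\[
i(u)=\max\bigl(\{0\}\cup\{\rho(l):u\in M_l^+\}\bigr),\qquad
j(u)=\min\bigl(\{r\}\cup\{\rho(l):u\in M_l^-\}\bigr).
\]
Call $u$ \emph{eligible for} $s\in[r-1]$ if $i(u)\le s\le j(u)$ and $u\in R_l$ for all $l\in\rho^{-1}(s)$. The conditions say exactly that each $z_s$ is eligible for $s$, and that every other $u$ lies in one of the gaps $i(u)+1,\dots,j(u)$.

Each $R_l$ lies in $M_l^-$ or in $M_l^+$. So $u$ can be eligible only for $j(u)$ or $i(u)$. Classify the elements by $i(u)$, $j(u)$ and the indices for which they are eligible. There are at most $4(r+1)^2$ classes. We enumerate the class of each $z_s$, in $2^{O(r\log r)}$ ways. The number of choices of distinct pivots from these classes is a product of falling factorials.

If a remaining element has $i(u)\ge j(u)$, the contribution is zero. Otherwise, for $0\le i<j\le r$, let $a_{ij}$ be the number of remaining elements with $(i(u),j(u))=(i,j)$. These numbers depend only on the chosen classes. Introduce variables $y_1,\dots,y_r$, and put
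\[
L_{ij}=y_{i+1}+\dots+y_j,\qquad L^a=\prod_{i<j}L_{ij}^{a_{ij}}.
\]
For a positive integer $\xi$, define a linear functional on polynomials by
\[
\Lambda_\xi(y_1^{e_1}\cdots y_r^{e_r})=\prod_{i=1}^r e_i!\,\xi^{\,i e_i}.
\]
Expanding $L^a$ assigns each remaining element to a permitted gap, and the factorials order the gaps internally. So the number of ways to place the remaining elements is $\Lambda_1(L^a)$.

The value $\Lambda_\xi(L^a)$ is a polynomial in $\xi$ of degree at most $rn$. We compute it for $\xi=2,\dots,rn+2$, and interpolate with $O(r^2n^2)$ operations. It therefore suffices to handle one $\xi\ge2$ with $2^{O(r\log r)}n$ operations.

\emph{Step 2: an identity that lowers degrees.} For a nonconstant vector $c=(c_0,\dots,c_r)\in\{0,1\}^{r+1}$, define
\[
g_c=\prod_{\substack{i<j\\c_i\ne c_j}}L_{ij},\qquad
\partial_c=\sum_{i=1}^r(c_i-c_{i-1})\frac{\partial}{\partial y_i},\qquad
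\lambda_c=\sum_{i=1}^r(c_i-c_{i-1})\,\xi^{-i}.
\]
Then $\partial_cL_{ij}=c_j-c_i$. Also $\lambda_c\ne0$, because for $\xi\ge2$ its first nonzero term is larger in absolute value than the sum of the later terms.

If $y_i$ divides a polynomial $f$, then $\Lambda_\xi(\partial f/\partial y_i)=\xi^{-i}\Lambda_\xi(f)$, as one checks on monomials. Whenever $c_i\ne c_{i-1}$, the variable $y_i=L_{i-1,i}$ divides $g_c$. Hence, for every polynomial $f$ and every vector $b$ of nonnegative integer exponents,
\begin{equation}\label{eq:lower}
\begin{aligned}
\lambda_c\,\Lambda_\xi(fg_cL^b)&=\Lambda_\xi\bigl(\partial_c(fg_cL^b)\bigr)\\
&=\Lambda_\xi\Biggl(\biggl[\partial_c(fg_c)+f\sum_{\substack{i<j\\c_i\ne c_j}}b_{ij}(c_j-c_i)\frac{g_c}{L_{ij}}\biggr]L^b\Biggr).
\end{aligned}
\end{equation}
The bracket is a polynomial. If $fg_c$ is homogeneous, the bracket is homogeneous of degree one less, or is zero.

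\emph{Step 3: the identity applies to every form of degree $d=\binom{r+1}2$.} Let $\mathcal I$ be the ideal generated by the $g_c$. For a set $E$ of edges of the complete graph on $\{0,\dots,r\}$, put $L_E=\prod_{ij\in E}L_{ij}$.

If the complement of $E$ is disconnected, then $E$ contains all edges across some cut, so $L_E\in\mathcal I$. If the complement is connected, a path in it from $i-1$ to $i$ expresses $y_i$ as a signed sum of forms indexed by edges outside $E$. Then $y_iL_E$ is a linear combination of products $L_{E'}$ with $|E'|=|E|+1$.

By induction, every monomial of degree $e\le d$ is congruent modulo $\mathcal I$ to a combination of products $L_E$ with $|E|=e$. For $e=d$, the complement of $E$ has no edges, so the monomial lies in $\mathcal I$. Taking homogeneous parts, it equals $\sum_cf_cg_c$, with every term homogeneous of degree $d$. There are at most $(d+1)^r$ monomials of degree at most $d$. So Gaussian elimination finds these expressions, once and for all, in time $2^{O(r\log r)}$.

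\emph{Step 4: evaluation.} We maintain a homogeneous polynomial $g$ of degree less than $d$, and a vector $b$, such that
\[
\Lambda_\xi(gL^b)=\Lambda_\xi(L^a).
\]
Initially $g=1$ and $b=a$. While $b\ne0$, move one linear factor from $L^b$ into $g$. If the degree of $g$ reaches $d$, write $g=\sum_cf_cg_c$ by Step~3. Then replace each term by the bracket in \eqref{eq:lower}, divided by $\lambda_c$. This preserves the invariant and lowers the degree. When $b=0$, evaluate $\Lambda_\xi(g)$ from the definition.

There are at most $n$ rounds, each with $2^{O(r\log r)}$ operations. A round applies a rational matrix to the coefficients of $g$. The entries of this matrix, over a common denominator, have $2^{O(r\log r)}\log n$ bits. This gives the stated bound on the lengths of the numbers. The interpolation involves only integer values and Lagrange coefficients, which satisfy the same bound.
\end{proof}

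\section{Proofs omitted from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from counting the independent sets of a graph $\Gamma$ on $N$ vertices, which is \#P-hard \cite{PB}. Let $i_j$ be the number of independent sets of size $j$.

For $0\le s\le N$, form a clique $C$ from the vertices of $\Gamma$, a vertex $x$, and $s$ extra vertices. For each edge $ab$ of $\Gamma$, add a vertex $y_{ab}$ adjacent only to $a$ and $b$. The result is a UCCG. The knowledge says that $x$ is an ancestor of every $y_{ab}$ and of every extra vertex.

In a consistent AMO, a directed path from $x$ to $y_{ab}$ passes through $a$ or $b$, say $b$. Then $x\to b$ by acyclicity, and $b\to y_{ab}$ because there is no v-structure. An edge $y_{ab}\to a$ would force $x\to a$ and create a v-structure. So every $y_{ab}$ is a sink, and the vertices before $x$ in $C$ form an independent set of $\Gamma$. Conversely, every ordering of $C$ with this property, with all $y_{ab}$ as sinks, gives a consistent AMO. The count is therefore
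\[
\sum_{j=0}^N i_j\,j!\,(N-j+s)!\,.
\]
The matrix $((s+l)!)_{0\le s,l\le N}$ is the Gram matrix of $1,z,\dots,z^N$ for the weight $e^{-z}$ on $(0,\infty)$, so it is invertible. Hence the $N+1$ counts determine all the $i_j$ in polynomial time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:triangle}]
Let $\Gamma$ have vertex set $[N]$, where we may assume $N\ge3$. Write $\Gamma(a)$ for the neighborhood of $a$, and $\overline{\Gamma(a)}$ for its complement in $[N]$. Let $C$ be a clique made of three copies of $[N]$, indicated by subscripts. Define
\[
P_a=\{a\}_1\cup\Gamma(a)_2\cup\overline{\Gamma(a)}_3,\qquad
Q_b=\Gamma(b)_1\cup\overline{\Gamma(b)}_2\cup[N]_3 .
\]
Then $|P_a|=N+1$ and $|Q_b|=2N$. We have $P_a\subseteq Q_b$ exactly when $ab$ is an edge that lies in no triangle. Let $\kappa$ be the number of ordered pairs $(a,b)$ with this property. The graph $\Gamma$ is triangle-free exactly when $\kappa$ is twice its number of edges.

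For each of these $2N$ sets, add a vertex $u$ whose neighborhood $S_u$ is that set. This gives a UCCG $G$ on $5N$ vertices, with a clique tree that is a star centered at $C$. For $S=\varnothing$ or $S=S_u$, let $D_S$ be the component of $G-S$ that contains $C\setminus S$. All other blocks are single vertices, with count $1$. With all weights equal to $1$, Lemma~\ref{lem:rec} gives
\[
\cnt(D_S)=(3N-|S|)!+\sum_{u:\,S_u\supsetneq S}\bigl((|S_u|-|S|+1)!-(|S_u|-|S|)!\bigr)\cnt(D_{S_u}).
\]
Apply this to the sets $Q_b$, then to the sets $P_a$, and then to $\varnothing$. The size of the MEC comes out as $\beta+\gamma\kappa$, where
\begin{align*}
\beta&=(3N)!+N\cdot 2N\,(2N)!\,N!+N(N+1)\,(N+1)!\,(2N-1)!,\\
\gamma&=(N+1)\,(N+1)!\cdot(N-1)\,(N-1)!\cdot N!\,.
\end{align*}
The prime $p$ does not divide $\gamma$, and $0\le\kappa<p$. So the size of the MEC modulo $p$ determines $\kappa$.
\end{proof}

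\end{document}
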